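\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\linsat}[2]{\textup{max-E$#1$-LINSAT$(#2)$}}

\title{A short proof of the approximability limit\\ for bounded-degree max-LINSAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
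In \linsat{3}{q,r}, each constraint asks a linear form in three variables over $\F_q$ to take one of $r$ values, where $1\le r\le q-1$. Kramer, Schubert and Eisert proved that, when each variable occurs in at most $D$ constraints, approximation within $r/q+\calO_{q,r}(1/\sqrt D)$ is $\NP$-hard under randomized reductions. We give a shorter proof from the same starting point, H\r{a}stad's theorem on linear equations. We draw random equations one after another and rename a variable whenever it has been used $D$ times. Soundness then takes one tail bound and one union bound. There is no weighted intermediate instance, no rounding and no pruning. The error term is $\calO(\sqrt{(\ln q)/D})$ with an absolute constant. Two short corollaries give the same bound for every fixed arity $k\ge3$ and for exactly $(k,D)$-regular instances. As in the original theorem, the reductions are randomized and constraints may repeat.
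\end{abstract}

\section{Introduction}

For some optimization problems, a random assignment already gives the best approximation that an efficient algorithm can guarantee. H\r{a}stad~\cite{Hastad2001} showed that, unless $\mathsf P=\NP$, linear equations in three variables are such a problem. Kramer, Schubert and Eisert~\cite{KSE1} carried this over to max-LINSAT, in which each linear form over $\F_q$ has $r$ accepted values and a random assignment achieves $r/q$. Max-LINSAT is of current interest as the problem addressed by \emph{decoded quantum interferometry} (DQI)~\cite{Jordan2025}.

A bound $D$ on the number of occurrences of each variable lets algorithms improve on the random assignment~\cite{Hastad2000,Barak2015}. Trevisan~\cite{Trevisan2001} limited this improvement to $\calO(1/\sqrt D)$ in the Boolean setting. Kramer, Schubert and Eisert~\cite{KSE2} recently established the limit $r/q+\calO_{q,r}(1/\sqrt D)$ for max-LINSAT over every finite field. Both results use randomized reductions.

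The proof in Ref.~\cite{KSE2} follows Trevisan's. It splits each variable into many copies, spreads each equation with weights over all combinations of copies, and samples from the weighted instance. This creates two difficulties. The copies of a variable may disagree, so an assignment to the copies must be rounded to an assignment of the original instance. Some copies are also sampled too often, so constraints must be pruned and the damage estimated. A second reduction then passes from equations to acceptance sets of size $r$.

In this work, we avoid both difficulties by keeping \emph{only one copy of each variable in use at a time}. We sample equations in sequence and replace a copy as soon as it has been used $D$ times. No degree can then exceed $D$. Moreover, any fixed assignment to the copies gives, at each moment, an ordinary assignment to the original variables, and the next random equation simply tests that assignment.

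This yields the main theorem of Ref.~\cite{KSE2} in about a page (Theorem~\ref{thm:main}), with an explicit constant that does not depend on $r$. The rest of the paper is not needed for that proof. There we extend the bound to every fixed arity $k\ge3$ (Corollary~\ref{cor:arity}) and to exactly $(k,D)$-regular instances (Corollary~\ref{cor:regular}), a case left open in Ref.~\cite{KSE2}. We also sharpen the constant for $q=2$ and $k=3$ (Observation~\ref{obs:constant}). All of these results use randomized reductions and allow repeated constraints, as Ref.~\cite{KSE2} does.

\section{Preliminaries}

\subsection{Problem definitions}

\begin{definition}[\linsat{k}{q,r}]
An instance is a list of constraints $L_i(\xx)\in F_i$ on variables $\xx\in\F_q^n$, with repetitions allowed. Each $L_i$ is a linear form with exactly $k$ nonzero coefficients, and each $F_i\subset\F_q$ has $r$ elements. The \emph{degree} of a variable is the number of constraints in which its coefficient is nonzero. An instance is \emph{$(k,D)$-regular} if all degrees equal $D$. We write $\val(\phi)$ for the largest fraction of the constraints of $\phi$ that one assignment satisfies.
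\end{definition}

For $r=1$ the constraints are equations $L_i(\xx)=b_i$, and the case $(q,r)=(2,1)$ is max-E$k$-XORSAT. The parameters $q,r,k,D,\varepsilon$ are constants throughout.

\begin{definition}[Gap hardness]
A class of instances is \emph{$(c,s)$-hard} if every language in $\NP$ has a randomized polynomial-time reduction to the class with the following property. Except with probability exponentially small in the input length, YES inputs give $\val\ge c$ and NO inputs give $\val\le s$.
\end{definition}

If $s<c$, an algorithm with approximation factor greater than $s/c$ separates the two cases. Hence no such classical polynomial-time algorithm exists unless $\NP\subseteq\mathsf{BPP}$, and no such quantum one exists unless $\NP\subseteq\mathsf{BQP}$.

\subsection{Inapproximability landscape}

\subsubsection{Unbounded degree}

We use one hardness result, which is also the starting point of Ref.~\cite{KSE2}. It says nothing about degrees.

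\begin{theorem}[H\r{a}stad {\cite[Theorem~5.9]{Hastad2001}}]\label{thm:hastad}
For every finite field $\F_q$ and every sufficiently small $\eta>0$, it is $\NP$-hard to decide whether a system $\phi$ of linear equations over $\F_q$, with exactly three variables per equation, satisfies
\begin{itemize}
\item[\textup{(Y)}] $\val(\phi)\ge1-\eta$, or
\item[\textup{(N)}] $\val(\phi)\le1/q+\eta$.
\end{itemize}
\end{theorem}

Adding variables that occur in no equation does not change the value. We may therefore assume that the number $n$ of variables is at least the length of the original $\NP$ input.

\subsubsection{Bounded degree}

The plan of copying variables, sampling constraints and taking a union bound over assignments is due to Trevisan~\cite{Trevisan2001}, and we keep it. Stankovi\'c~\cite{Stankovic2020} extended his reduction to produce regular instances of any Max-CSP, with additive loss $\varepsilon$ at degree $\calO(\varepsilon^{-2}\log(1/\varepsilon))$. Other variants appear in recent work on streaming algorithms~\cite{FMW2025,ABF2026} and on bounded-degree 2-CSPs~\cite{Buhai2026,Ghosh2026}.

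The closest construction to ours is that of Fei, Minzer and Wang~\cite[Section~4.2]{FMW2025}, which also enforces the degree bound by design. They allocate a pool of copies to each variable according to its degree and make several passes over the constraints, drawing copies without replacement in each pass. We use no pools and never choose among copies, which is what shortens the soundness proof. We have not found this renaming rule in earlier work.

\subsection{A tail bound}

We use Hoeffding's inequality~\cite[Theorem~1]{Hoeffding1963}: for $0<p<s<1$,
\begin{equation}\label{eq:hoeffding}
\Pr[\mathrm{Bin}(M,p)\ge sM]\le e^{-M\KL(s\|p)}\le e^{-2(s-p)^2M},
\end{equation}
where $\KL(s\|p)=s\ln\frac sp+(1-s)\ln\frac{1-s}{1-p}$. The following form for dependent trials is standard.

\begin{lemma}\label{lem:tail}
Let $Z_1,\dots,Z_M\in\{0,1\}$ be random variables with $\Pr[Z_t=1\mid Z_1,\dots,Z_{t-1}]\le p$ for all $t$, where $0<p<1$. Then $\sum_tZ_t$ is stochastically dominated by $\mathrm{Bin}(M,p)$. In particular, for $\delta>0$ it exceeds $(p+\delta)M$ with probability at most $e^{-2\delta^2M}$.
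\end{lemma}

\begin{proof}
Take independent uniform $U_t\in[0,1]$, and generate the sequence by setting $Z_t=1$ exactly when $U_t<\Pr[Z_t=1\mid Z_1,\dots,Z_{t-1}]$. Then $Z_t=1$ implies $U_t<p$. Now apply \eqref{eq:hoeffding}; the case $p+\delta\ge1$ is trivial.
\end{proof}

\section{Inapproximability of bounded-degree max-LINSAT}

The reduction has three ingredients:
\begin{enumerate}
\item Random sampling of H\r{a}stad's equations, following Trevisan~\cite{Trevisan2001}.
\item The replacement of a right-hand side $b$ by an $r$-element set containing $b$. This idea is from Ref.~\cite{KSE1}, where all such sets are listed. We draw one at random.
\item The renaming of a variable after every $D$ uses.
\end{enumerate}

\begin{theorem}[Bounded-degree inapproximability, cf.~\cite{KSE2}]\label{thm:main}
For every finite field $\F_q$, all integers $1\le r\le q-1$ and $D\ge1$, and every $\varepsilon>0$, \linsat{3}{q,r} on instances of degree at most $D$ is $(c,s)$-hard with
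\begin{equation}\label{eq:gap}
c=1-\varepsilon,\qquad s=\frac rq+\varepsilon+\sqrt{\frac{3\ln q}{D}} .
\end{equation}
In particular, for all sufficiently large $D$, approximating it within $r/q+\calO(\sqrt{(\ln q)/D})$ is $\NP$-hard under randomized reductions.
\end{theorem}

\begin{proof}
Let $\phi$ be an instance from Theorem~\ref{thm:hastad} on variables $x_1,\dots,x_n$, with $\eta<\min\{\varepsilon/2,1/q\}$.

\medskip\noindent\textit{Construction.}
We build an instance $\psi$ with $M=Dn$ constraints on variables $y_1,\dots,y_{4n}$. At each moment, $x_j$ has one \emph{current copy} $y_{\pi(j)}$. Initially $\pi(j)=j$, and $y_{n+1},\dots,y_{4n}$ wait in a queue. Perform the following round $M$ times, with fresh randomness each time.\footnote{The uniform draws can be simulated with fair coins up to an exponentially small error.}
\begin{enumerate}
\item[(i)] Draw a uniformly random equation $L(\xx)=b$ of $\phi$, and a uniformly random $r$-element set $F\subset\F_q$ containing $b$.
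\item[(ii)] Add the constraint $L(y_{\pi(1)},\dots,y_{\pi(n)})\in F$ to $\psi$.
\item[(iii)] For $j=1,\dots,n$: if the current copy of $x_j$ now has degree $D$, retire it and take the next variable from the queue as the current copy of $x_j$.
\end{enumerate}
Table~\ref{tab:example} shows an example. There are $3Dn$ occurrences in total and each retired copy accounts for $D$ of them, so the $3n$ variables in the queue suffice. Every constraint has arity exactly $3$, and every variable has degree at most $D$.

\medskip\noindent\textit{Completeness.}
Suppose $\xx^*$ violates at most an $\eta$ fraction of $\phi$. Give every copy of $x_j$ the value $x_j^*$. Since $b\in F$, a constraint of $\psi$ can fail only if $\xx^*$ violates the equation drawn in its round. By Lemma~\ref{lem:tail}, this happens in at most $2\eta M\le\varepsilon M$ rounds, except with probability $e^{-2\eta^2M}$.

\medskip\noindent\textit{Soundness.}
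Suppose $\val(\phi)\le1/q+\eta$. Fix an assignment $\ba\in\F_q^{4n}$ to $y_1,\dots,y_{4n}$ \emph{before} the construction is run, and condition on the first $t-1$ rounds. These rounds determine $\pi$, and hence the assignment $\xx=(a_{\pi(1)},\dots,a_{\pi(n)})$ to $\phi$. The equation drawn in round $t$ is still uniform, so $\xx$ satisfies it with some probability $v\le1/q+\eta$. The set $F$ contains $b$, and it contains any other given element with probability $(r-1)/(q-1)$. Thus $\ba$ satisfies the $t$-th constraint with conditional probability
\[
v+(1-v)\,\frac{r-1}{q-1}=\frac rq+\frac{q-r}{q-1}\Bigl(v-\frac1q\Bigr)\le\frac rq+\eta .
\]
Put $\delta=\sqrt{3(\ln q)/D}$. By Lemma~\ref{lem:tail}, the probability that $\ba$ satisfies more than an $r/q+\eta+\delta$ fraction of $\psi$ is at most $e^{-2\delta^2Dn}=q^{-6n}$. There are $q^{4n}$ assignments $\ba$, so $\val(\psi)\le r/q+\eta+\delta$ except with probability $q^{-2n}$.

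\medskip
This proves \eqref{eq:gap}. Taking $\varepsilon=1/D$ gives $s/c=r/q+\calO(\sqrt{(\ln q)/D})$.
\end{proof}

\begin{table}[t]
\centering
\begin{tabular}{cccc}
\toprule
Round & Linear form drawn & Linear form written & New current copies\\
\midrule
1 & $x_1+x_2+x_3$ & $y_1+y_2+y_3$ & none\\
2 & $x_1+x_2+x_4$ & $y_1+y_2+y_4$ & $x_1\mapsto y_5,\ x_2\mapsto y_6$\\
3 & $x_1+x_3+x_4$ & $y_5+y_3+y_4$ & $x_3\mapsto y_7,\ x_4\mapsto y_8$\\
4 & $x_2+x_3+x_4$ & $y_6+y_7+y_8$ & none\\
\bottomrule
\end{tabular}
\caption{The first four rounds of a run with $n=4$ and $D=2$.}
\label{tab:example}
\end{table}

\begin{remark}[Order of quantifiers]
Which $x_j$ a queued variable comes to represent depends on the random draws, and so does the best assignment to $\psi$. Neither affects the union bound. The set $\F_q^{4n}$ is fixed in advance and contains every assignment to every possible output, and the map $\pi$ used in a round depends only on earlier rounds.
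\end{remark}

\begin{corollary}[Higher arity]\label{cor:arity}
For every fixed $k\ge3$, Theorem~\ref{thm:main} holds for \linsat{k}{q,r} with the same gap~\eqref{eq:gap}.
\end{corollary}

\begin{proof}
Let $k\ge4$, and let $\phi$ be as in Theorem~\ref{thm:hastad}. Form a system $\phi'$ with one new variable $w$ by replacing each equation $L(\xx)=b$ with the $q-1$ equations $L(\xx)+\lambda w=b$, $\lambda\ne0$. Setting $w=0$ shows that $\val(\phi')\ge\val(\phi)$.

We claim that $\val(\phi')\le1/q+(q-1)^2\eta$ in case (N). If a random element of $\F_q$ is zero with probability $1/q+\beta$, then after adding an independent uniform nonzero element it is zero with probability $1/q-\beta/(q-1)$. Let $\xx$ satisfy a $1/q+\beta$ fraction of $\phi$, so that $\beta\le\eta$. Adding an independent uniform nonzero element to each coordinate of $\xx$ adds three such elements to each $L(\xx)-b$. The expected satisfied fraction becomes $1/q-\beta/(q-1)^3$, so $-\beta\le(q-1)^3\eta$. Now $(\xx,w)$ satisfies a $1/q+\beta$ fraction of $\phi'$ if $w=0$, and a $1/q-\beta/(q-1)$ fraction otherwise. The claim follows.

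Choose $\eta$ with $(q-1)^2\eta<\min\{\varepsilon/2,1/q\}$ and run the reduction of Theorem~\ref{thm:main} on $\phi'$, with $n$ now counting $w$ as well. As the arity is $4$, the queue needs $4n$ variables, and the soundness error becomes $q^{5n}q^{-6n}=q^{-n}$. Each output constraint contains exactly one copy of $w$. Replace each copy of $w$ by a sum of $k-3$ new variables of its own. This makes the arity exactly $k$ and preserves both the value and the degree bound.
\end{proof}

Every retired copy has degree exactly $D$, so the output is almost regular already. As in Ref.~\cite{Stankovic2020}, we raise the remaining degrees with extra constraints.

\begin{corollary}[Regular instances]\label{cor:regular}
For every fixed $k\ge3$, the gap~\eqref{eq:gap} also holds for $(k,D)$-regular instances of \linsat{k}{q,r}, with repeated constraints allowed.
\end{corollary}

\begin{proof}
Run the reduction of Theorem~\ref{thm:main} or Corollary~\ref{cor:arity} with $\varepsilon/2$ in place of $\varepsilon$. Before sampling, pad the system, which has $n_0$ variables, with unused variables until it has $n\ge2(n_0+k)/\varepsilon$. Delete all variables of degree $0$ from the output. Only the final copies of the $n_0$ original variables, or the summands that replace the final copy of $w$, can now have degree below $D$. There are at most $n_0+k$ of these.

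Take $k$ disjoint replicas of the instance, which leaves the value unchanged, and fix any $r$-element set $F_0$. For each variable $y$ of degree $d<D$, with replicas $y^{(1)},\dots,y^{(k)}$, add the constraint $y^{(1)}+\dots+y^{(k)}\in F_0$ exactly $D-d$ times. The result is $(k,D)$-regular. We have added at most $D(n_0+k)$ constraints to $kDn$ existing ones, so the value changes by at most $(n_0+k)/(kn)\le\varepsilon/2$.
\end{proof}

\section{Comparison with quantum and classical algorithms}

For max-E$k$-XORSAT with odd $k$, Barak et al.~\cite{Barak2015} efficiently satisfy a $1/2+\Omega_k(1/\sqrt D)$ fraction of the constraints, provided no two constraints involve the same set of variables. Attention therefore turns to the constant in front of $1/\sqrt D$; see Ref.~\cite{KSE2} for a survey. Our proof gives a better constant if we keep the relative entropy in \eqref{eq:hoeffding}. Let $H_2$ be the binary entropy function and $H_2^{-1}$ its inverse with values in $[0,1/2]$.

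\begin{observation}[The constant for max-E$3$-XORSAT]\label{obs:constant}
Let $D>3$ and $s_D=1-H_2^{-1}(1-3/D)$. For every $s\in(s_D,1)$ and $\varepsilon>0$, max-E$3$-XORSAT on $(3,D)$-regular instances is $(1-\varepsilon,s)$-hard.
\end{observation}

\begin{proof}
Fix $s'\in(s_D,s)$, so that $\KL(s'\|\frac12)=(1-H_2(s'))\ln2>3(\ln2)/D$. Pad the system from $n_0$ to $n$ variables and run the reduction of Theorem~\ref{thm:main}. Only a fixed set of $n_0+3n$ variables can occur in $\psi$: the first copies of the original variables, and the queue. By Lemma~\ref{lem:tail} and \eqref{eq:hoeffding}, in case (N) we get
\[
\Pr[\val(\psi)\ge s']\le2^{\,n_0+3n}\exp\bigl(-Dn\KL(s'\|\tfrac12+\eta)\bigr).
\]
This is $e^{-\Omega(n)}$ once $\eta$ and $n_0/n$ are small enough constants. Completeness is as before. Making the instance regular as in Corollary~\ref{cor:regular} changes the value by $\calO(n_0/n)$, which we may take to be below $\min\{\varepsilon/2,\,s-s'\}$.
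\end{proof}

Since $\KL(s\|\frac12)\ge2(s-\frac12)^2$, we have $s_D\le1/2+\sqrt{3(\ln2)/(2D)}<1/2+1.02/\sqrt D$. The number $s_D$ also equals the Holevo ceiling for DQI with quantum decoders when the ratio of variables to constraints is $3/D$; see Ref.~\cite[Section~13.2]{Jordan2025} and its discussion in Ref.~\cite{KSE2}. That ceiling limits one algorithm unconditionally. Observation~\ref{obs:constant} limits all polynomial-time quantum algorithms, but only in the worst case and assuming $\NP\not\subseteq\mathsf{BQP}$.

\section{Discussion}

The proof makes the origin of the $1/\sqrt D$ scaling visible. An assignment to $\psi$ amounts to an assignment to $\phi$ that may change over time, at a rate of at most $3/D$ new symbols per constraint. A gain of $\delta$ over the expected value costs $2\delta^2$ per constraint in the exponent of the probability. The two quantities balance when $\delta$ is of order $\sqrt{(\ln q)/D}$. We close with two questions that the argument does not answer.

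\begin{enumerate}
\item \textbf{Deterministic reductions.} Can a suitable sequence of equations and acceptance sets be constructed in deterministic polynomial time? This would give Theorem~\ref{thm:main} under the assumption $\mathsf P\ne\NP$.
\item \textbf{The optimal constant.} Observation~\ref{obs:constant} comes from a first-moment bound, and we do not claim that it is tight. What is the best constant that classical or quantum algorithms can guarantee?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Hastad2001}
J.~H\r{a}stad. ``Some optimal inapproximability results''. J.~ACM \textbf{48}, 798--859 (2001).

\bibitem{KSE1}
M.~J. Kramer, C.~Schubert, and J.~Eisert. ``Tight inapproximability of max-LINSAT and implications for decoded quantum interferometry'' (2026). arXiv:2603.04540.

\bibitem{Jordan2025}
S.~P. Jordan, N.~Shutty, M.~Wootters, A.~Zalcman, A.~Schmidhuber, R.~King, S.~V. Isakov, T.~Khattar, and R.~Babbush. ``Optimization by decoded quantum interferometry''. Nature \textbf{646}, 831--836 (2025).

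\bibitem{Hastad2000}
J.~H\r{a}stad. ``On bounded occurrence constraint satisfaction''. Inf. Process. Lett. \textbf{74}, 1--6 (2000).

\bibitem{Barak2015}
B.~Barak, A.~Moitra, R.~O'Donnell, P.~Raghavendra, O.~Regev, D.~Steurer, L.~Trevisan, A.~Vijayaraghavan, D.~Witmer, and J.~Wright. ``Beating the random assignment on constraint satisfaction problems of bounded degree''. In APPROX/RANDOM, 110--123 (2015). arXiv:1505.03424.

\bibitem{Trevisan2001}
L.~Trevisan. ``Non-approximability results for optimization problems on bounded degree instances''. In Proc. 33rd STOC, 453--461 (2001).

\bibitem{KSE2}
M.~J. Kramer, C.~Schubert, and J.~Eisert. ``Approximability limits for bounded-degree max-LINSAT and implications for decoded quantum interferometry'' (2026). arXiv:2606.13570.

\bibitem{Stankovic2020}
A.~Stankovi\'c. ``On regularity of Max-CSPs and Min-CSPs'' (2020). arXiv:2004.08374.

\bibitem{FMW2025}
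Y.~Fei, D.~Minzer, and S.~Wang. ``A dichotomy theorem for multi-pass streaming CSPs'' (2025). arXiv:2509.11399.

\bibitem{ABF2026}
A.~Azarmehr, S.~Behnezhad, and S.~Ferrante. ``Single-pass streaming CSPs via two-tier sampling'' (2026). arXiv:2604.01575.

\bibitem{Buhai2026}
R.-D. Buhai, S.~Ghoshal, N.~Huang, P.~Kothari, E.~Lee, K.~Makarychev, and Y.~Makarychev. ``Optimal algorithms and hardness for Max-Cut in bounded degree graphs'' (2026). arXiv:2610.27216.

\bibitem{Ghosh2026}
M.~Ghosh. ``Inverse-linear and inverse-square gains over threshold rounding at bounded degree: reasonable Boolean 2-CSPs and beyond'' (2026). arXiv:2611.32030.

\bibitem{Hoeffding1963}
W.~Hoeffding. ``Probability inequalities for sums of bounded random variables''. J.~Amer. Statist. Assoc. \textbf{58}, 13--30 (1963).

\end{thebibliography}
\end{document}
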